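# Minimax rates for quantile regression with several mismeasured covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the minimax rate, in integrated squared error, for Schennach's instrumental variable model of quantile regression with $d$ mismeasured covariates. The conditional distribution function has smoothness $s>d/2$ and approaches a known limit quickly at infinity. At one outcome threshold, its Fourier transform is bounded below in modulus by a multiple of $(1+|\zeta|)^{-\gamma}$. The instrument index is observed and has polynomial tails. The unknown first-stage error is ordinary smooth of order $\beta$, and the derivatives of its log characteristic function decay like those of a gamma or Laplace law. The rate is $n^{-2s/(2\beta+\mu)}$, where
$$\mu=\max\{2s+d,\;2\gamma+2-d,\;2\gamma+1-d/2\}.$$
It equals the known-error rate if and only if $d\ge 2+4(\gamma-s-d/2)$.

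## 1 Introduction

Instruments make it possible to recover conditional quantiles from mismeasured data without knowing any error distribution. Schennach (2008) established this for the model
$$P[y\le Q_\tau(x^*)\mid x^*]=\tau,\qquad x=x^*+\Delta x,\qquad x^*=z+\Delta x^*, \tag{1}$$
in which $x^*$ is latent, $z$ is its conditional mean given the instruments, and the first-stage error $\Delta x^*$ is independent of $z$. She proved consistency for scalar $x^*$ and indicated a multivariate extension, but gave no rate. (References to that paper use the numbering of its October 2006 version.) We ask how accurate any estimator can be when $x^*\in\mathbb R^d$.

Her method fixes an outcome threshold $\tilde q$ and recovers the law of $\Delta x^*$ by integrating a ratio of two Fourier transforms. Her Assumption 13 retains only frequencies at which the denominator is much larger than $n^{-1/2}$. Under the conditions in the abstract, the denominator is guaranteed to exceed $n^{-1/2}$ only up to frequencies of order $n^{1/(2\beta+2\gamma)}$. Truncating there leaves a worst-case squared bias of order $n^{-s/(\beta+\gamma)}$.

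This benchmark is not the right one in general. It is unattainable when $d=1$ and exact when $d=2$. When $d\ge3$ and $\gamma>s+d/2$, it can be beaten by a power of $n$. Frequencies at which the denominator is lost in the noise then act as many weak instruments, which together reveal the error law. We prove a lower bound for every $d$ and construct an estimator that attains it. We also show that the gain disappears if the derivatives of the log characteristic function are only required to be bounded.

The identifying equations come from Schennach (2007), and Zinde-Walsh (2014) studied their well-posedness. Evdokimov and Zeleneev (2024) obtain rates with instruments under a small-error approximation. We know of no published minimax rate for model (1). Rates are available when the error law is known (Fan (1991), Delaigle, Hall, and Qiu (2006)) or can be sampled directly (Johannes (2009), Dattner, Reiß, and Trabs (2016)).

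The closest results concern repeated measurements. Li and Vuong (1998) and Comte and Kappus (2015) give upper bounds for estimators built on similar ratios, and Al-Ghattas et al. (2025) develop a multivariate version. Delaigle, Hall, and Meister (2008) prove optimality results for symmetric errors. Capitao-Miniconi, Gassiat, and Lehéricy (2024) find a logarithmic minimax rate when the Fourier transforms may vanish.

## 2 Lower bounds

Write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, $\mathcal Fg(\zeta)=\int g(x)e^{\mathbf i\zeta\cdot x}dx$ and $F(q|x^*)=P[y\le q\mid x^*]$. Fix a compact set $\mathcal X\subset\mathbb R^d$ with nonempty interior, an interval $\mathcal Q=[q_0,q_1]$, a threshold $\tilde q\in\mathcal Q$ and $\tau_0\in(0,1/2)$. Also fix $K>1$, an integer $M>d(4s+1)$, and
$$\beta>0,\quad s>\frac d2,\quad \gamma\ge s+\frac d2,\quad \kappa>d,\quad N\ge d+\frac{2s(\kappa+d+1)}{2s-d}.$$
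Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these quantities.

**Assumption 1** *The observations $(y_i,x_i,z_i)$, $i=1,\dots,n$, are iid draws from (1). The error $\Delta x^*$ has mean zero and is independent of $z$, the outcome $y$ is independent of $z$ given $x^*$, and $E[\Delta x\mid y,z]=0$.*

These are Schennach's restrictions, with $z$ treated as observed. As in the case she emphasizes, the limits of $F$ at infinity are known to be 0 or 1. They are described by a fixed function $c$, which is either $c=0$ or, when $d=1$, the step $c(z)=1(z\le0)$. The first choice suits quantiles that grow in every direction, and the second suits increasing quantiles.

**Assumption 2** *The density of $z$ lies between $K^{-1}\langle z\rangle^{-\kappa}$ and $K\langle z\rangle^{-\kappa}$. For $q\in\mathcal Q$,*
$$E\big[(1+|x-z|^2)\,|1(y\le q)-c(z)|\;\big|\;z\big]\le K\langle z\rangle^{-N}.$$

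The density of $z$ is otherwise unknown. By Fubini's theorem, Assumption 2 makes $F(q|\cdot)-c$ integrable.

**Definition 1** *Let $\mathcal Fc=0$ if $c=0$ and $\mathcal Fc=1/(\mathbf i\zeta)$ if $c$ is the step. Let $\phi(\zeta)=E[e^{-\mathbf i\zeta\cdot\Delta x^*}]$, $\rho=\nabla\phi/\phi$, and*
$$s_0(z,q)=E[1(y\le q)-c(z)\mid z],\qquad s_1(z,q)=E[(z-x)(1(y\le q)-c(z))\mid z],$$
$$\sigma_0=\mathcal Fs_0+\mathcal Fc,\qquad \sigma_1=\mathcal Fs_1,\qquad \sigma_*(\cdot,q)=\mathcal F[F(q|\cdot)-c]+\mathcal Fc .$$

Assumption 1 gives $s_0=E[F(q|z+\Delta x^*)-c(z)]$ and $s_1=-E[\Delta x^*(F(q|z+\Delta x^*)-c(z))]$, with $z$ held fixed. Taking transforms yields Schennach's equations
$$\sigma_0=\sigma_*\phi,\qquad \mathbf i\sigma_1=\rho\,\sigma_0. \tag{2}$$

**Assumption 3** *$K^{-1}\langle\zeta\rangle^{-\beta}\le|\phi(\zeta)|\le K\langle\zeta\rangle^{-\beta}$, and $\rho$ belongs to the set $\mathcal R$ of $C^M$ maps $r:\mathbb R^d\to\mathbb C^d$ satisfying $r(0)=0$, $|r|\le K$ and*
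$$|\partial^\alpha r(\zeta)|\le K\langle\zeta\rangle^{-1-|\alpha|}\quad\text{for }1\le|\alpha|\le M. \tag{3}$$

Examples include the centered gamma and $\chi^2$ laws, and the centered symmetric or skewed Laplace laws in any dimension.

**Assumption 4** *(i) $\int_{|\zeta|\ge t}|\sigma_*(\zeta,q)|^2d\zeta\le Kt^{-2s}$ for $t\ge1$ and $q\in\mathcal Q$. (ii) $|\sigma_*(\zeta,\tilde q)|\ge K^{-1}\langle\zeta\rangle^{-\gamma}$ for $\zeta\ne0$.*

Part (i) holds on a Sobolev ball of order $s$. Part (ii) quantifies Schennach's nonvanishing condition. Together they force $\gamma\ge s+d/2$, so that inequality is not an extra restriction.

**Assumption 5** *For $x^*\in\mathcal X$, $F(q_0|x^*)\le\tau_0$, $F(q_1|x^*)\ge1-\tau_0$, and $F(q'|x^*)-F(q|x^*)\ge(q'-q)/K$ for $q<q'$ in $\mathcal Q$.*

The minimax risk over the models satisfying Assumptions 1–5 is
$$R_n=\inf_{\hat Q}\ \sup\ E\int_{\tau_0}^{1-\tau_0}\!\!\int_{\mathcal X}\big(\hat Q_\tau(x^*)-Q_\tau(x^*)\big)^2dx^*d\tau .$$
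Let $R_n^\circ$ be the same quantity when the estimator may use the true $\phi$.

**Theorem 1** *Let $\mu=\max\{2s+d,\,2\gamma+2-d,\,2\gamma+1-d/2\}$. If $K$ is large enough, then for all large $n$,*
$$R_n\gtrsim n^{-2s/(2\beta+\mu)},\qquad R_n^\circ\gtrsim n^{-2s/(2\beta+2s+d)}.$$

The proof is in the Appendix, but the exponents can be explained informally. The second equation in (2) is a regression of $\mathbf i\sigma_1$ on $\sigma_0$ in which both variables are observed with noise. The shell $|\zeta|\asymp T$ holds about $T^d$ nearly independent observations, each with squared signal-to-noise ratio $\nu=nT^{-2\beta-2\gamma}$. A split-sample instrumental variable estimate of the slope has variance
$$T^{-d}(\nu^{-1}+\nu^{-2}).$$
The second term is familiar from the theory of many weak instruments (Chao and Swanson (2005), Mikusheva and Sun (2022)). Changing $\log\phi$ by a constant across the shell changes the slope by about $1/T$. Equating each variance term with $T^{-2}$ gives the last two entries of $\mu$. The first entry is the usual cost of deconvolution.

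To make this a lower bound, we multiply $\phi$ by a smooth factor and divide $\sigma_*$ by the same factor, which leaves $\sigma_0$ unchanged. We then give $\sigma_*$ random phases wherever the factor varies. This leads to a comparison of two mixtures. Such comparisons often use perturbations with disjoint supports in the sample space (Robins et al. (2009)), which ours lack, and Lemma 2 provides a substitute. The measurement errors in the construction satisfy $E[\Delta x|y,z]=0$ but are not independent of $x^*$.

Pooling a whole shell is possible because (3) makes $\rho$ vary slowly. Without that decay, the noise level is a real barrier.

**Theorem 2** *Replace the right-hand side of (3) by $K$. If $K$ is large enough, then for all large $n$ the minimax risk is $\gtrsim n^{-s/(\beta+\gamma)}$ in every dimension, and $\gtrsim(\log n/n)^{s/(\beta+\gamma)}$ when $d=2$.*

The special role of two dimensions has a counterpart in the recovery of a signal from noisy differences on a grid (Abbe et al. (2017)). Our perturbation for $d=2$ is the logarithmic profile used in Mermin–Wagner arguments.

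## 3 Estimation

Split the sample into three parts of nearly equal size. Each part gives estimates of $s_0$ and $s_1$ by piecewise polynomial regression on very small cells.

**Definition 2** *Let $\eta=(2s-d)/(4s(\kappa+d+1))$ and $h^d=n^{(\kappa+1)\eta-1}$. Consider the cubes $I$ of the grid $h\mathbb Z^d$ that meet the ball $|z|\le n^\eta$. Let $z_I$ be the center of $I$ and $n_I=nh^d\langle z_I\rangle^{-\kappa}$.*

*On each cube, obtain $\hat s_0$ and $\hat s_1$ by regressing $1(y\le q)-c(z)$ and $(z-x)(1(y\le q)-c(z))$ on the monomials in $(z-z_I)/h$ of degree at most $s$. Set both to zero outside the cubes. Set both to zero everywhere if some cube has more than $C_0n_I$ observations or a Gram matrix with an eigenvalue below $n_I/C_0$, where $C_0$ is a large constant. Put $\hat\sigma_0=\mathcal F\hat s_0+\mathcal Fc$ and $\hat\sigma_1=\mathcal F\hat s_1$.*

At $q=\tilde q$, let $\hat\sigma_0'$ and $\hat\sigma_0''$ come from the first two parts, and $\hat\sigma_0,\hat\sigma_1$ from the third. Following the split-sample idea of Angrist and Krueger (1995), we instrument $\hat\sigma_0$ by
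$$v=\frac{\sqrt n\,\hat\sigma_0''}{1+\sqrt n\,|\hat\sigma_0'|}.$$
The numerator preserves weak signals. The denominator stops unusually strong frequencies from dominating the noise, so Assumption 4(ii) needs no matching upper bound.

Let $T$ be the largest power of two with $T^{2\beta+\mu}\le n$. Let $D_1$ be the unit ball and $D_t=\{1/2<|\xi|<1\}$ for $t=2,4,\dots,T$. For a scalar or vector function $G$, set
$$\|G\|_t=\sup\Big\{\Big|\int_{D_t}G(t\xi)\cdot\overline{k(\xi)}\,d\xi\Big|:\ \|k\|_{H^d(D_t)}\le1\Big\},$$
where $H^d$ is the $L^2$ Sobolev space of order $d$. Choose $\hat\rho_t\in\mathcal R$ measurably so as to minimize the convex criterion
$$\|\bar v\,(\mathbf i\hat\sigma_1-r\hat\sigma_0)\|_t \tag{4}$$
over $r\in\mathcal R$, to within $n^{-1/2}t^{-d/2}$. Let $\hat\rho=\hat\rho_t$ on $tD_t$.

**Definition 3** *Let $\hat\phi^{-1}(\zeta)$ be the projection of $\exp(-\int_0^1\zeta\cdot\hat\rho(a\zeta)\,da)$ onto the complex disc of radius $K\langle\zeta\rangle^\beta$ centered at zero. Let*
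$$\hat F(q|\cdot)=c+\operatorname{Re}\mathcal F^{-1}\big[1(|\zeta|\le T)\,\hat\sigma_0(\zeta,q)\,\hat\phi^{-1}(\zeta)-\mathcal Fc\big],$$
$$\hat Q_\tau(x^*)=q_0+\int_{\mathcal Q}1\big(\hat F(q|x^*)<\tau\big)\,dq .$$

The bracketed function is square integrable, because $\hat\rho(0)=0$ cancels any pole at the origin. The last formula is the rearrangement of Chernozhukov, Fernández-Val, and Galichon (2010).

**Theorem 3** *Under Assumptions 1–5, the risk of $\hat Q$ is $\lesssim n^{-2s/(2\beta+\mu)}$. If $\hat\phi^{-1}$ is replaced by $1/\phi$ and $\mu$ by $2s+d$, the risk is $\lesssim n^{-2s/(2\beta+2s+d)}$.*

Combining Theorems 1 and 3 and comparing the entries of $\mu$ gives the following.

**Corollary 1** *Under Assumptions 1–5 with $K$ large enough, $R_n\asymp n^{-2s/(2\beta+\mu)}$. Moreover, $R_n\asymp R_n^\circ$ if and only if $d\ge2+4(\gamma-s-d/2)$.*

For example, take $d=3$, $\beta=s=2$ and $\gamma=4$. The known-error rate is $n^{-8/22}$, the minimax rate is $n^{-8/23}$, and the lower bound in Theorem 2 is $n^{-8/24}$.

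## 4 Conclusion

Under Assumptions 1–5, ignorance of the first-stage error law always costs a power of $n$ when one covariate is mismeasured. With several covariates the cost can vanish, and Corollary 1 says exactly when. Our estimator uses the constants that define the class and takes $z$ as observed. Adaptation, an estimated first stage and matching bounds in the uniform norm are not treated here.

## A Proofs

### A.1 Lower bounds

Rescale so that $\mathcal Q=[0,1]$, give $z$ a density proportional to $\langle z\rangle^{-\kappa}$, and fix an integer $J>N+M+d+2$. In this subsection $T$ is a large parameter. We repeatedly use
$$\|\langle x\rangle^Jk\|_\infty\lesssim\sum_{|\alpha|\le J}\|\partial^\alpha\mathcal Fk\|_1,\qquad \|\langle x\rangle^Jk\|_2\lesssim\sum_{|\alpha|\le J}\|\partial^\alpha\mathcal Fk\|_2. \tag{5}$$

*Baseline error.* The Bessel kernel $G_a=\mathcal F^{-1}\langle\zeta\rangle^{-a}$ is a positive density with exponential tails. It is bounded if $a>d$, and $G_a(u)\gtrsim|u|^{\min(a-d,0)}$ on the unit ball (Stein (1970), Chapter V).

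Let $b\asymp\langle x\rangle^{-J}$ be an even density whose transform is nonnegative and compactly supported. To construct one, convolve the Gaussian scale mixture $\langle x\rangle^{-J}$ with $(\mathcal F^{-1}k)^2$, for a nonzero, even, nonnegative $k\in C_c^\infty$, and normalize. Put $f_0=(G_\beta+b)/2$ and $\phi_0=\mathcal Ff_0$. Treating $|u|\le1$ and $|u|>1$ separately gives
$$r^{d-\beta}\langle ru\rangle^{-J}\lesssim f_0(u)\quad\text{for all }r\ge1. \tag{6}$$

*Baseline outcome.* Let $H$ be a distribution function on $[-1,2]$ with density bounded above and away from zero, $H(0)<\tau_0$ and $H(1)>1-\tau_0$. Let $g(x)=(1-\epsilon_1)b(\epsilon_1x)/b(0)$. Given $x^*$, the outcome has law $H$ with probability $g(x^*)$, is uniform on $[-2,-1]$ with probability $\Omega(x^*)$, and is otherwise uniform on $[2,3]$.

Here $\Omega=0$ if $c=0$, and $\Omega(x)=\int_{\epsilon_2x}^\infty b-g(x)/2$ if $c$ is the step. For small $\epsilon_2$ these are valid probabilities, since $g\le1-\epsilon_1$ and $\int_{|x|}^\infty b\asymp\langle x\rangle^{1-J}$.

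Call the resulting conditional distribution function $B(q|x^*)$. Take $\epsilon_1$ and then $\epsilon_2$ small, so that $B$ is close to $H$ on $[0,1]\times\mathcal X$. The transform of $B(q|\cdot)$ is supported in a fixed ball. At $q=\tilde q$ its real part is a multiple of $\mathcal Fg\ge0$. Fix a small $\delta\ne0$ with the sign of that multiple, or either sign if the multiple is zero.

*Perturbations.* Fix a small $\epsilon>0$, a point $\zeta_0$ with $|\zeta_0|=3T$, and a smooth radial $\chi$ with $1(|\zeta|\le1)\le\chi\le1(|\zeta|\le2)$. Let
$$\theta_r(\zeta)=\epsilon\chi((\zeta-\zeta_0)/r)+\epsilon\chi((\zeta+\zeta_0)/r).$$
A model is specified by three real functions:

- $\theta$ is zero or an average of functions $\theta_r$ with $1\le r\le T$.
- $W$ is odd, is supported where $|\zeta|\asymp T$, and has derivatives of each order bounded uniformly in $T$.
- $\psi$ has transform supported where $|\zeta|\asymp T$, with $\|\psi\|_2\lesssim T^{-s}$ and $\|\langle x\rangle^J\psi\|_\infty=o(1)$.

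Choose $a_1,a_2\in C_c^\infty(-1,2)$ with $a_1=1$ and $a_2(q)=q-\tilde q$ on $[0,1]$. Set $\phi=\phi_0(1+\theta)$ and
$$F(q|\cdot)=B(q|\cdot)+\delta a_1(q)\,\mathcal F^{-1}\Big[\frac{\langle\zeta\rangle^{-\gamma}e^{\mathbf iW}}{1+\theta}\Big]+a_2(q)\psi. \tag{7}$$
Let $P(y,z)$ be the density of $y$ given $z$, and let $\Pi(y,z)=E[\Delta x^*|y,z]\,P(y,z)$. Then
$$\begin{aligned}P&=P_B+\delta a_1'(y)\,\mathcal F^{-1}[\langle\zeta\rangle^{-\gamma}e^{\mathbf iW}\phi_0]+a_2'(y)\,\mathcal F^{-1}[\phi\,\mathcal F\psi],\\ \Pi&=\Pi_B+\delta a_1'(y)\,\mathcal F^{-1}[\mathbf i\langle\zeta\rangle^{-\gamma}e^{\mathbf iW}\phi_0\,\rho]+a_2'(y)\,\mathcal F^{-1}[\mathbf i\nabla\phi\,\mathcal F\psi].\end{aligned} \tag{8}$$
The baseline terms $P_B$ and $\Pi_B$ do not depend on $\theta$, because $\theta$ vanishes near the spectrum of $B$.

*Measurement.* Let $\bar P$ be any average of densities of the form (8). Given $(y,z,x^*)$, draw $\ell\in\{0,1\}$ with $\Pr[\ell=1]=\bar P/(2P)$, and an independent $e\sim N(0,I_d)$. Set
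$$x=z+2\ell\,\Pi(y,z)/\bar P(y,z)+e. \tag{9}$$
We reveal $\ell$ to the estimator, which can only reduce the minimax risk.

**Lemma 1** *For large $K$ and $T$, these models satisfy the assumptions of Theorem 2. They also satisfy (3) if $\theta\in\{0,\theta_T\}$. Any two of them satisfy*
$$\int_{\tau_0}^{1-\tau_0}\!\!\int_{\mathcal X}(Q_\tau-Q'_\tau)^2\gtrsim\int_{\mathcal X}(\psi-\psi')^2. \tag{10}$$
*If they share $\bar P$, their Kullback–Leibler divergence per observation satisfies*
$$\mathrm{KL}\lesssim\sup_y\int\langle z\rangle^J\big(|P-P'|^2+|\Pi-\Pi'|^2\big)dz. \tag{11}$$

**Proof.** By rescaling, $|\mathcal F^{-1}[\phi_0\theta_r](u)|\lesssim\epsilon T^{-\beta}r^d\langle ru\rangle^{-J}$. By (6), for small $\epsilon$, $\phi$ is the transform of an even density between $f_0/2$ and $2f_0$. Next, $\phi_0$ is $C^{M+1}$ and $\phi_0\ge\langle\zeta\rangle^{-\beta}/2$, with equality outside a fixed ball. The claims about $\phi$ and $\rho=\nabla\phi_0/\phi_0+\nabla\theta/(1+\theta)$ follow.

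By (5), the inverse transform in (7) is $G_\gamma+O(T^{d-\gamma}\langle x\rangle^{-J})$, and $\gamma>d$. The baseline conditional density is $\asymp\langle x\rangle^{-J}$ on $[-1,2]$. Hence, for small $\delta$, $F$ is a conditional distribution function satisfying Assumption 5. In the same way, (8) shows that $P\asymp\langle z\rangle^{-J}$ for $y\in[-1,2]$ and that $P/\bar P\to1$ uniformly. Thus (9) is well defined.

Assumption 4(i) follows from $\gamma\ge s+d/2$ and the conditions on $\psi$. Assumption 4(ii) follows from $a_2(\tilde q)=0$, the sign of $\delta$, and the fact that $W=\theta=0$ on the spectrum of $B$.

Equation (9) gives $E[x-z|y,z]=\Pi/P$, so $E[\Delta x|y,z]=0$. It also gives
$$E[|x-z|^2\mid y,z]\le d+3E[|\Delta x^*|^2\mid y,z].$$
The expectation in Assumption 2 is therefore $\lesssim E[(1+|\Delta x^*|^2)|F(q|z+\Delta x^*)-c(z)|]$. Splitting at $|\Delta x^*|=|z|/2$ bounds this by a multiple of $\langle z\rangle^{d+2-J}\le\langle z\rangle^{-N}$.

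For (10), choose a fixed interval of $q$ on which $F(q|x^*)\in(\tau_0,1-\tau_0)$ for all models and all $x^*\in\mathcal X$. The conditional densities are $\asymp1$ on $[0,1]\times\mathcal X$. With $\tau=F(q|x^*)$, we thus have $|F-F'|\lesssim|Q_\tau-Q_\tau'|$ and $dq\lesssim d\tau$. Since $F-F'$ is affine in $q$ with slope $\psi-\psi'$, (10) follows.

Finally, the density of $(y,\ell)$ given $z$ is $\bar P/2$ at $\ell=1$ and $P-\bar P/2\asymp\bar P$ at $\ell=0$. Bound its divergence by the $\chi^2$ divergence and add the Gaussian divergence for $x$. This gives (11), because $P=P'$ and $\Pi=\Pi'$ for $y\notin[-1,2]$. ■

The next lemma applies the second-moment method for Gaussian mixtures (Ingster and Suslina (2003)) to a posterior distribution.

**Lemma 2** *Draw $\omega$ from a prior. Given $\omega$, let $(V_i,U_i)$, $i\le n$, be iid, where $V$ has a positive density $L_\omega$ with respect to a law $P_0$ and $U|V\sim N(m_\omega(V),I_d)$. Suppose that $L_\omega$ and $m_\omega$ are uniformly bounded. Let $\mathbf P$ be the marginal law of the sample, and $\mathbf P^\circ$ the law obtained by replacing $m_\omega$ with zero. For every $p\ge1$,*
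$$\mathrm{KL}(\mathbf P,\mathbf P^\circ)\le\frac1p\log E_{\omega,\omega'}\Big(E_0\big[L_\omega L_{\omega'}e^{p\,m_\omega\cdot m_{\omega'}}\big]\Big)^n,$$
*where $\omega,\omega'$ are independent draws from the prior.*

**Proof.** Put $O=\sum_im_\omega(V_i)\cdot m_{\omega'}(V_i)$ and
$$\bar L=E_\omega\prod_iL_\omega(V_i),\qquad Z=E_{\omega,\omega'}\Big[e^{pO}\prod_iL_\omega(V_i)L_{\omega'}(V_i)\Big].$$
The $V_i$ have the same joint law under $\mathbf P$ and $\mathbf P^\circ$. Given the $V_i$, one plus the $\chi^2$ divergence between the two laws of the $U_i$ is the mean of $e^O$ over two independent posterior draws. By Jensen's inequality, this is at most $(Z/\bar L^2)^{1/p}$. Since $\mathrm{KL}\le\log(1+\chi^2)$,
$$p\,\mathrm{KL}(\mathbf P,\mathbf P^\circ)\le E_{\mathbf P}\log(Z/\bar L)-E_{\mathbf P}\log\bar L.$$
The first expectation is at most $\log E_{\mathbf P}[Z/\bar L]=\log E_0Z$. The second is a divergence, hence nonnegative. Fubini's theorem evaluates $E_0Z$ as claimed. ■

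**Proof of Theorem 1.** Fix a nonzero real $\psi_0$ whose transform is smooth and supported in the open unit ball. Since $\psi_0$ is analytic, $|\psi_0|\gtrsim1$ on some cube in $\mathcal X$, of side $l$ say.

*Known error.* Take $\theta=W=0$ and
$$\psi=T^{-s-d/2}\psi_0(x)\sum_k\omega_k\cos(k\cdot x),\qquad\omega_k=\pm1,$$
where $k$ ranges over $(2\pi/l)\mathbb Z^d\cap[T,2T]^d$. These functions are admissible by (5) and $s>d/2$. Use a common $\bar P$.

The cosines are orthogonal on the cube, so the distance (10) is $\gtrsim T^{-2s-d}$ times the Hamming distance between the sign vectors. By (5), (8) and (11), changing one sign produces a sample divergence $\lesssim nT^{-2s-d-2\beta}$. With $T^{2\beta+2s+d}=n$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $R_n\ge R_n^\circ\gtrsim T^{-2s}$. This also settles the case $\mu=2s+d$.

*Two mixtures.* Let $\chi_0$ be smooth and even, equal to one on $[-\frac12,\frac12]^d$ and zero outside $[-1,1]^d$. Let
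$$W_\omega(\zeta)=\sum_k\omega_k\big(\chi_0(\zeta-k)-\chi_0(\zeta+k)\big).$$
The sum contains one point from each pair $\pm k\in\mathbb Z^d$ with $3T/4\le|k|\le6T$, and the $\omega_k$ are now independent and uniform on $[0,2\pi]$. At each point of the support of $\theta_T$, some $\omega_k$ has coefficient $\pm1$. Hence
$$Ee^{\mathbf iW_\omega}=0\quad\text{on the support of }\theta_T. \tag{12}$$
For $j=0,1$, consider the models
$$\theta=j\theta_T,\qquad W=W_\omega,\qquad\psi=\frac{T^{-s}\psi_0(x)\cos(\zeta_0\cdot x)}{1+j\epsilon}. \tag{13}$$
By (10), every model with $j=0$ is at squared distance $\gtrsim T^{-2s}$ from every model with $j=1$.

Since $\theta_T=\epsilon$ near the support of $\mathcal F\psi$, the last terms in (8) do not depend on $j$. Hence $P_\omega$ does not depend on $j$. By (12), neither does $\bar\Pi=E_\omega\Pi_\omega$. Take $\bar P=E_\omega P_\omega$ in (9), and put
$$V=(y,z,\ell),\qquad U=x-z-2\ell\bar\Pi/\bar P.$$
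This change of variables is the same for both values of $j$. Let $P_0$ keep the law of $z$, draw $y$ from $\bar P$ and make $\ell$ a fair coin. Lemma 2 applies with
$$L_\omega-1=2(1-\ell)\frac{P_\omega-\bar P}{\bar P},\qquad m_\omega=2\ell\,\frac{\Pi_\omega-\bar\Pi}{\bar P}.$$
The two mixtures $\mathbf P_0$ and $\mathbf P_1$ have the same comparison law $\mathbf P^\circ$. It suffices to show that $\mathrm{KL}(\mathbf P_j,\mathbf P^\circ)\le1/8$ for both $j$. Pinsker's inequality then bounds their total variation distance by $1/2$, and the usual reduction to testing gives $R_n\gtrsim T^{-2s}$.

Write $Z_\omega=e^{\mathbf iW_\omega}-Ee^{\mathbf iW_\omega}$. By (8), $P_\omega-\bar P=a_1'(y)A_\omega(z)$ and $T(\Pi_\omega-\bar\Pi)=a_1'(y)C_\omega(z)$, where
$$\mathcal FA_\omega=\delta\langle\zeta\rangle^{-\gamma}\phi_0Z_\omega,\qquad\mathcal FC_\omega=\mathbf iT\rho\,\mathcal FA_\omega.$$
These transforms are supported where $|\zeta|\asymp T$. There, $T\rho$ and its derivatives are bounded, so both transforms and their derivatives are $O(T^{-\beta-\gamma})$. By (5),
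$$\|\langle z\rangle^JA_\omega\|_2+\|\langle z\rangle^JC_\omega\|_2\lesssim T^{d/2-\beta-\gamma}, \tag{14}$$
$$E_0|Tm_\omega|^2\lesssim T^{d-2\beta-2\gamma},\qquad|Tm_\omega|\lesssim T^{d-\beta-\gamma}=o(1). \tag{15}$$
Define $T$ by $n=\epsilon_0T^{2\beta+\mu}$ for a small constant $\epsilon_0$, and let $\nu=nT^{-2\beta-2\gamma}$.

*The case $\mu=2\gamma+2-d$.* We have $L_\omega=1$ wherever $m_\omega\ne0$. Convexity of the divergence and (15) give
$$\mathrm{KL}(\mathbf P_j,\mathbf P^\circ)\le\tfrac n2\sup_\omega E_0|m_\omega|^2\lesssim\nu T^{d-2}=\epsilon_0.$$

*The case $\mu=2\gamma+1-d/2$.* Apply Lemma 2 with $p=T^2$. The functions $L_\omega-1$ and $m_{\omega'}$ have disjoint supports, and $e^a\le1+a+a^2$ for $|a|\le1$. By (15),
$$\Big(E_0\big[L_\omega L_{\omega'}e^{T^2m_\omega\cdot m_{\omega'}}\big]\Big)^n\le\exp\big(\Gamma+C\nu T^{3d-2\beta-2\gamma}\big),$$
where
$$\Gamma=nE_0\big[(L_\omega-1)(L_{\omega'}-1)+T^2m_\omega\cdot m_{\omega'}\big]=n\int(A_\omega A_{\omega'}+C_\omega\cdot C_{\omega'})\,w(z)\,dz$$
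for a fixed weight $0\le w\lesssim\langle z\rangle^J$.

Fix $\omega'$. By Plancherel's theorem and (14), $\Gamma=\int Z_\omega\Psi$ for a function $\Psi$ with $\|\Psi\|_2\lesssim\nu T^{d/2}$. Thus $\Gamma$ has mean zero. Changing $\omega_k$ alters $Z_\omega$ by at most 2, and only on the two cubes $\pm k+[-1,1]^d$. It therefore alters $\Gamma$ by at most a number $c_k$ proportional to the $L^2$ norm of $\Psi$ on those cubes. The cubes have bounded overlap, so $\sum c_k^2\lesssim\nu^2T^d$.

The bounded differences inequality $E e^{\Gamma}\le\exp(\sum c_k^2/8)$ (McDiarmid (1989)), together with $\nu=\epsilon_0T^{1-d/2}$, now gives
$$\mathrm{KL}(\mathbf P_j,\mathbf P^\circ)\lesssim\nu^2T^{d-2}+\nu T^{3d-2-2\beta-2\gamma}=\epsilon_0^2+\epsilon_0T^{5d/2-1-2\beta-2\gamma}.$$
The last exponent is negative, because $2\gamma+1-d/2=\mu\ge2s+d>2d$. In both cases a small $\epsilon_0$ completes the proof. ■

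**Proof of Theorem 2.** Use the two models (13) with $W=0$, and with $\theta_T$ replaced by the average $\theta$ of $\theta_r$ over a finite set $\mathcal S$. Take $\mathcal S=\{1\}$ in general. When $d=2$, take instead all powers of two in $[1,T]$.

The two models have the same $P$, which we use as $\bar P$, and their squared distance is $\gtrsim T^{-2s}$. By (8), the difference of their functions $\Pi$ has transform
$$\mathbf i\delta a_1'(y)\langle\zeta\rangle^{-\gamma}\phi_0\nabla\theta/(1+\theta).$$
Derivatives of distinct $\theta_r$, $r\in\mathcal S$, have essentially disjoint supports. For $|\alpha|\ge1$ we therefore have
$$\|\partial^\alpha\theta\|_2^2\lesssim|\mathcal S|^{-2}\sum_{r\in\mathcal S}r^{d-2}=|\mathcal S|^{-1}.$$
By (5) and (11), the sample divergence is $\lesssim nT^{-2\beta-2\gamma}/|\mathcal S|$. Choose $T$ so that $T^{2\beta+2\gamma}|\mathcal S|$ is of the order of a large multiple of $n$. The reduction to testing gives a risk $\gtrsim T^{-2s}$, which proves both claims. ■

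### A.2 Estimation

The loss is bounded, so we may assume that $n$ is large. Write $\delta_k=\hat\sigma_k-\sigma_k$, with primes for the first two subsamples. Assumptions 2 and 3 and equation (2) give
$$|\sigma_0(\zeta,q)|+|\sigma_*(\zeta,q)|\lesssim1+|\mathcal Fc(\zeta)|\quad\text{for }|\zeta|\le1. \tag{16}$$

**Lemma 3** *Uniformly in $q\in\mathcal Q$, for $k=0,1$ and nonrandom $a\in L^1\cap L^2$,*
$$E\Big|\int a\,\delta_k\,d\zeta\Big|^2\lesssim n^{-1}\|a\|_2^2,\qquad\sup_\zeta E|\delta_0(\zeta)|^4\lesssim n^{-2}.$$

**Proof.** The expected cell counts and the eigenvalues of the expected Gram matrices are $\asymp n_I\gtrsim n^\eta$, and there are polynomially many cubes. By Bernstein's inequality, the exceptional event in Definition 2 has probability $O(n^{-2})$. On that event the error is $-s_k$, whose $L^1$ and $L^2$ norms are bounded, so its contribution is acceptable.

Condition on values of the $z_i$ outside that event. On $I$, the fit is a linear combination of $O(n_I)$ responses, with weights $O(1/n_I)$, and it reproduces polynomials of degree at most $s$.

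*Bias.* By (2), (16), Assumptions 3 and 4(i), and $\beta>0$, we have $\int|\zeta|^{2s}|\sigma_k|^2\lesssim1$. Thus $s_0+c$ and $s_1$ have bounded $H^s$ seminorms. Also, $c$ is constant inside each cube. For $s>d/2$, the Bramble–Hilbert lemma (Dupont and Scott (1980), including fractional orders) and Sobolev embedding give
$$\inf_{\deg\pi\le s}\ \sup_I|f-\pi|\lesssim h^{s-d/2}|f|_{H^s(I)}.$$
Summing squares, the bias on the union of the cubes has $L^2$ norm $\lesssim h^s$ and $L^1$ norm $\lesssim n^{\eta d/2}h^s$. Both are $\lesssim n^{-1/2}$, because $\eta(d^2+2s(\kappa+1))\le2s-d$. Outside the cubes, both norms are $\lesssim n^{\eta(d-N)}\le n^{-1/2}$. By Plancherel's theorem and the bound $\|\mathcal Ff\|_\infty\le\|f\|_1$, the bias satisfies both claims.

*Noise.* Each response in $I$ has variance $\lesssim\langle z_I\rangle^{-N}$. For any locally square integrable $A$,
$$\operatorname{Var}\int A\hat s_k\lesssim\sum_I\frac{h^d}{n_I}\langle z_I\rangle^{-N}\int_I|A|^2\lesssim\frac1n\int|A|^2\langle z\rangle^{\kappa-N}dz.$$
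Taking $A=\mathcal Fa$ proves the first claim. Taking $A=e^{\mathbf i\zeta\cdot z}$ gives variance $O(1/n)$, since $N>\kappa+d$. For $k=0$, the independent summands are bounded by a multiple of $h^d/n_I\lesssim n^{\kappa\eta-1}\le n^{-1/2}$. The fourth moment is therefore $O(n^{-2})$. ■

**Lemma 4** *Let $\vartheta=(M-d)/(M+3d)$. For $t=1,2,4,\dots,T$,*
$$E\Big[t^2\sup_{tD_t}|\hat\rho_t-\rho|^2\Big]\lesssim(t/T)^{2\vartheta(s+1)}.$$

**Proof.** Work at $q=\tilde q$. Write $D=D_t$, $r=\hat\rho_t-\rho$ and $g=1+\sqrt n|\delta_0'|$. Decompose $\bar v\hat\sigma_0=\lambda+Z_1$, where
$$\lambda=\frac{\sqrt n|\sigma_0|^2}{1+\sqrt n|\hat\sigma_0'|},\qquad Z_1=\frac{\sqrt n\,\sigma_0}{1+\sqrt n|\hat\sigma_0'|}\,\overline{\delta_0''}+\bar v\delta_0.$$
By (2), the criterion (4) at $\rho$ equals $\|Z_2\|_t$, where $Z_2=\bar v(\mathbf i\delta_1-\rho\delta_0)$. Near-minimality gives
$$\|(\lambda+Z_1)r\|_t\le2\|Z_2\|_t+n^{-1/2}t^{-d/2}.$$
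The function $r(t\,\cdot)$ has bounded derivatives of orders $0,\dots,d$ on $D$, so multiplication by it is bounded on $H^d(D)$. Therefore
$$\|\lambda r\|_t\lesssim\|Z_1\|_t+\|Z_2\|_t+n^{-1/2}t^{-d/2}=:n^{-1/2}t^{-d/2}\,Y. \tag{17}$$

Condition on the first subsample. Each term of $Z_1$ and $Z_2$ is an error from Lemma 3, or its conjugate, times a coefficient independent of that error. Each coefficient has conditional second moment $\lesssim g^2$, because
$$\frac{\sqrt n|\sigma_0|}{1+\sqrt n|\hat\sigma_0'|}\le g,\qquad|v|\le g+\sqrt n|\delta_0''|.$$
Let $(k_l)$ be an orthonormal basis of $H^d(D)$. Point evaluations on this space are uniformly bounded, so $\sum_l|k_l(\xi)|^2\lesssim1$. Expanding the dual norm in this basis and applying Lemma 3 to each term gives
$$E[Y^2\mid\text{first subsample}]\lesssim1+\sum_l\int_Dg(t\xi)^2|k_l(\xi)|^2d\xi\lesssim\int_Dg(t\xi)^2d\xi.$$
With $A=\int_Dg(t\xi)d\xi$, the fourth moment bound in Lemma 3 yields $E[A^2Y^2]\lesssim1$.

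Let $\nu=nt^{-2\beta-2\gamma}$. On $tD$ we have $\sqrt n|\sigma_0|\gtrsim\sqrt\nu$ and $1+\sqrt n|\hat\sigma_0'|\le(1+\sqrt n|\sigma_0|)g$. Hence
$$1/g\lesssim\sqrt n\,(\nu^{-1/2}+\nu^{-1})\,\lambda .$$
Put $u(\xi)=t\,r(t\xi)$ and $X=\|u\|_{H^d(D)}$. By the definition of the dual norm, $\int_D\lambda(t\xi)|u|^2d\xi\le t\|\lambda r\|_tX$. The Cauchy–Schwarz inequality and (17) now give
$$\|u\|_{L^1(D)}^2\le A\int_D\frac{|u|^2}{g(t\xi)}d\xi\lesssim AY\varepsilon X,\qquad\varepsilon=t^{1-d/2}(\nu^{-1/2}+\nu^{-1}). \tag{18}$$
Since $n\ge T^{2\beta+\mu}$ and $\gamma\ge s+d/2$,
$$\varepsilon\le(t/T)^{\beta+\gamma+1-d/2}+(t/T)^{2\beta+2\gamma+1-d/2}\le2(t/T)^{s+1}.$$

By (3), the derivatives of $u$ of orders $1,\dots,M$ are bounded on $D$, so $\|u\|_{H^M}\lesssim1+\|u\|_{L^1}$. If $\|u\|_{L^1}\ge1$, then $X\lesssim\|u\|_{L^1}$, and (18) gives $X\lesssim AY\varepsilon$.

Otherwise $\|u\|_{H^M}\lesssim1$. We use the embedding $\|u\|_\infty\lesssim X$ and the interpolation inequality $X\lesssim\|u\|_{L^2}^{1-d/M}\|u\|_{H^M}^{d/M}$ (Adams and Fournier (2003), Chapters 4 and 5). They give
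$$X^{2M/(M-d)}\lesssim\|u\|_{L^2}^2\lesssim\|u\|_{L^1}X.$$
Combined with (18), this yields $X\lesssim(AY\varepsilon)^\vartheta$.

Adding the bounds from the two cases gives $EX^2\lesssim\varepsilon^{2\vartheta}$. The lemma follows from $\|u\|_\infty\lesssim X$. ■

**Proof of Theorem 3.** Let $s'=\vartheta(s+1)$. The condition $M>d(4s+1)$ is equivalent to $s'>s$.

We have $\phi(\zeta)=\exp\int_0^1\zeta\cdot\rho(a\zeta)da$. The disc in Definition 3 contains $1/\phi(\zeta)$, and $|\phi\hat\phi^{-1}|\le K^2$. Therefore
$$|\phi\hat\phi^{-1}-1|\lesssim\int_0^1|\zeta|\,|\hat\rho-\rho|(a\zeta)\,da.$$
Summing Lemma 4 over the shells met by the segment $[0,\zeta]$, by Minkowski's inequality, gives
$$E|\phi\hat\phi^{-1}-1|^2\lesssim\min(|\zeta|,1)^2(\langle\zeta\rangle/T)^{2s'}\quad\text{for }|\zeta|\le T.$$

Now $\hat\sigma_0\hat\phi^{-1}-\sigma_*=\delta_0\hat\phi^{-1}+\sigma_*(\phi\hat\phi^{-1}-1)$. Plancherel's theorem and Lemma 3 give, for $q\in\mathcal Q$,
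$$E\|\hat F(q|\cdot)-F(q|\cdot)\|_2^2\lesssim\frac{T^{2\beta+d}}n+\int_{|\zeta|\le T}|\sigma_*|^2\min(|\zeta|,1)^2\frac{\langle\zeta\rangle^{2s'}}{T^{2s'}}d\zeta+\int_{|\zeta|>T}|\sigma_*|^2d\zeta.$$
The first term is at most $T^{-2s}$, since $\mu\ge2s+d$. The third is $\lesssim T^{-2s}$ by Assumption 4(i). By (16) and Assumption 4(i), the second is bounded by a multiple of
$$T^{-2s'}\sum_{t=1,2,4,\dots,T}t^{2(s'-s)}\lesssim T^{-2s}.$$
When $\phi$ is known, the second term is absent and only $T^{2\beta+2s+d}\le n$ is needed.

It remains to pass to quantiles. Fix $x^*\in\mathcal X$ and $\tau\in(\tau_0,1-\tau_0)$, and let
$$\mathcal E_\tau=\{q\in\mathcal Q:\ |F(q|x^*)-\tau|\le|\hat F(q|x^*)-F(q|x^*)|\}.$$
The indicators $1(\hat F<\tau)$ and $1(F<\tau)$ agree outside $\mathcal E_\tau$, so $|\hat Q_\tau-Q_\tau|$ is at most its Lebesgue measure $|\mathcal E_\tau|$. By Assumption 5,
$$|\mathcal E_\tau|^2\le4\int_{\mathcal E_\tau}|q-Q_\tau|\,dq\le4K\int_{\mathcal E_\tau}|F(q|x^*)-\tau|\,dq.$$
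Integrating over $\tau$ and exchanging the integrals gives
$$\int_{\tau_0}^{1-\tau_0}(\hat Q_\tau-Q_\tau)^2d\tau\le4K\int_{\mathcal Q}(\hat F-F)^2dq.$$
Integrating over $\mathcal X$ and taking expectations bounds the risk by a multiple of $T^{-2s}$, which proves both claims. ■
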